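# Online Distributed Optimization With Nonnegative Pseudoconvex Costs Against Arbitrary Comparators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret bounds for pseudoconvex costs are usually expressed through the movement of the minimizers, and they become void when the minimizers keep jumping. This paper compares the agents with an arbitrary decision sequence, allowing a factor $\alpha$ on its cost. The costs are Lipschitz sums of one or more nonnegative pseudoconvex terms on a convex body in $\mathbb R^m$. Agents observe values and gradients and relay them over a periodically connected digraph sequence. For any $\alpha>2(m+1)$ and a known horizon $T$, a deterministic algorithm using one projection per round has $\alpha$-regret $O(\ln T+\sqrt{T\Theta\ln T})$ against every sequence of path length $\Theta$. If the terms are pseudoconvex and Lipschitz on a larger ball and computation is unrestricted, then $m+1$ is the exact threshold for deterministic algorithms. Above it, the $\alpha$-regret is $O(1+\Theta)$. Below it, the worst-case $\alpha$-regret is linear in $T$, even for smooth strongly pseudoconvex costs and a fixed comparator. Finally, randomized algorithms that make polynomially many evaluations of the costs and their derivatives need $\alpha=\Omega(m/\ln m)$ to attain $\alpha$-regret $\mathrm{poly}(m)\,T^{1-\Omega(1)}$.**

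***Index Terms*—Approximate regret, dynamic regret, multiagent systems, online distributed optimization, pseudoconvexity.**

## I. Introduction

In online distributed optimization, a network of agents makes decisions before the costs of those decisions are revealed. For convex costs, an online algorithm can compete with any comparator sequence, at a price that depends only on how far that sequence moves [1], [2]. Tracking guarantees are also available over networks [3].

Much less is known for pseudoconvex costs, which include many ratios and saturating losses. In [4], Lu, Jing, and Wang assume that the sum of the local costs is strongly pseudoconvex. They bound the dynamic regret by $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$, where $\Theta_T$ is the path length of the minimizers, and they ask about lower bounds and more general nonconvex costs. In [5], a centralized bound in terms of the same path length is proved under a weak pseudoconvexity condition. Such results rely on the fact that every negative gradient points toward the current minimizer. They say nothing when the minimizers jump in every round, even if one fixed decision is nearly optimal throughout. The obstacle is that pseudoconvexity is lost under addition, so the accumulated cost can have many poor local minima.

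Other approaches to nonconvex costs change the benchmark or the available information. In [6], regret is measured through stationarity. In [7] and [8], sublinear static regret is obtained by randomized methods that see entire cost functions and can sample from, or globally minimize, their accumulated sum. In [9] and [10], competitive ratios with switching costs are proved when the current cost is known in advance and grows away from its minimizer.

This paper asks how well an arbitrary comparator can be matched using only values and gradients. We use the $\alpha$-regret [11], which is the cost of an agent minus $\alpha$ times the cost of the comparator. For nonnegative Lipschitz pseudoconvex costs in dimension $m$, the answer has three parts.

1. Every factor above $2(m+1)$ is attained by a deterministic algorithm with one projection per round, given the horizon (Theorem 1). The factor does not depend on curvature, on the Lipschitz constant, or on the horizon.
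2. If the costs are pseudoconvex and Lipschitz on a larger ball, every factor above $m+1$ is attained with an additive term independent of the horizon (Theorem 2). We do not claim an efficient implementation of this second algorithm. No deterministic algorithm has sublinear $\alpha$-regret for $\alpha<m+1$ (Theorem 3).
3. A randomized algorithm using values and derivatives can suffer linear $\alpha$-regret until it has made $\exp(\Omega(m/\alpha))$ evaluations (Theorem 4).

The upper bounds cover a pseudoconvex sum of arbitrary local costs, as in [4]. They also cover pseudoconvex local costs whose sum is not even quasiconvex. In both cases the agents relay their observations, so their messages are longer than those in [4].

Several earlier ideas are used. The first algorithm builds on the rescaled perceptron [12], and its matrix step is the multirank rescaling of [13] and [14]. Those methods solve feasible conic systems. Here the inequalities arrive online and may contradict each other, and we show that the rescaling tolerates a weighted fraction of order $1/m$ of false ones. A related normalization, radial isotropy, is used in [15] to approximate centerpoints. The second algorithm combines centerpoints [16] with Sellke's conjugate work function for convex costs [17]. Helly-type numbers also govern proper online classification [18].

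Section II collects preliminaries, and Section III gives the problem and the algorithms. The results are stated and proved in Section IV. Section V works out an example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^m$, and $\mathbf 1$ is the all-ones vector. We write $a_+=\max\{a,0\}$ and $\|v\|_P^2=v^\top Pv$. Throughout, $d=m+1$, and $\hat x=(x,1)\in\mathbb R^d$ for $x\in\mathbb R^m$. In the regret bounds, $O(\cdot)$ displays only the dependence on the horizon and the path length.

## II. Preliminaries

### A. Pseudoconvex Analysis

*Definition 1:* A differentiable function $f$ is pseudoconvex on a convex set $\Omega$ if, for $x,u\in\Omega$, the inequality $\langle\nabla f(x),u-x\rangle\ge0$ implies $f(u)\ge f(x)$. It is strongly pseudoconvex if the same inequality implies $f(u)\ge f(x)+\frac\mu2\|u-x\|^2$ for a fixed $\mu>0$.

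*Lemma 1:* Let $q:\mathbb R^m\to\mathbb R$ be differentiable and convex. Let $\chi$ have a continuous positive derivative on the range of $q$. Then $\chi\circ q$ is pseudoconvex. If $q$ is strongly convex, then $\chi\circ q$ is strongly pseudoconvex on every compact convex set.

*Proof:* Let $\mu\ge0$ be a convexity modulus of $q$. If $\langle\nabla(\chi\circ q)(x),u-x\rangle\ge0$, then $\langle\nabla q(x),u-x\rangle\ge0$, so $q(u)\ge q(x)+\frac\mu2\|u-x\|^2$. Both claims follow because $\chi'$ has a positive minimum on compact intervals. ■

The lower bounds use the following logistic function, where $0<\xi<1/2$:

$$\chi_\xi(s)=\frac1{1+e^{-L(s-5/8)}},\qquad L=\frac83\ln\frac{1-\xi}{\xi}.\tag{1}$$

It satisfies $0<\chi_\xi<1$, $\chi_\xi(1/4)=\xi$, $\chi_\xi(1)=1-\xi$, and $0<\chi_\xi'\le\ln(1/\xi)$.

We also use the centerpoint theorem [16]. For every Borel probability measure on $\mathbb R^m$, there is a point such that each closed halfspace containing it has measure at least $1/d$. If the measure is supported in a closed convex set, separation shows that every such centerpoint belongs to that set.

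### B. Basic Graph Theory

The agents form the set $\mathcal V=\{1,\dots,n\}$. At the end of round $t$, they send messages along the edges of a digraph $\mathcal G(t)$.

*Assumption 1:* For a known integer $B$ and every $k\ge0$, the union of $\mathcal G(kB+1),\dots,\mathcal G((k+1)B)$ is strongly connected.

Put $D=nB$. Suppose that each agent forwards every record it holds from the latest $D$ rounds. In each window of Assumption 1, a record that is not yet known to everyone reaches a new agent. Any $D$ consecutive rounds contain $n-1$ complete windows. Hence a record created in round $t$ is known to all agents before round $t+D$.

## III. Problem Formulation

### A. Online Distributed Optimization

In round $t=1,\dots,T$, agent $i$ chooses $x_i(t)\in X$. It then observes the value and gradient of its differentiable local cost $f_i^t$ at that point. The global cost is $f^t=\sum_i f_i^t$.

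*Assumption 2:* $X$ is closed and convex, and $r\mathbb B\subset X\subset\mathbb B$ for a known $r>0$.

Any convex body can be put in this position by translation and scaling.

*Assumption 3:* The agents know a bound $\delta>0$ with $\|\nabla f_i^t\|\le\delta$ on $X$. They also know a partition of $\mathcal V$ into groups $\mathcal V_k$ such that each group cost $h_k^t=\sum_{i\in\mathcal V_k}f_i^t$ is nonnegative and pseudoconvex on $X$.

A single group gives the pseudoconvex-sum model. Groups of size one give sums of pseudoconvex functions. We write $G_k=|\mathcal V_k|\delta$ and $G=n\delta$. Only the second algorithm needs the next condition.

*Assumption 4:* The gradient bound and the pseudoconvexity in Assumption 3 hold on $3\mathbb B$.

For $\alpha\ge1$ and a comparator $\mathbf u=(u_1,\dots,u_T)\in X^T$, define

$$\mathcal R_i^\alpha(\mathbf u)=\sum_{t=1}^T f^t(x_i(t))-\alpha\sum_{t=1}^T f^t(u_t).\tag{2}$$

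The path length and the number of changes of the comparator are

$$\Theta(\mathbf u)=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad S(\mathbf u)=|\{t\ge2:u_t\ne u_{t-1}\}|.\tag{3}$$

For $\alpha=1$, the best constant comparator gives the static regret, and the minimizer sequence gives the dynamic regret of [4].

### B. Online Distributed Algorithms

We handle communication by interleaving, as in [19]. Each agent keeps $D$ copies of a deterministic rule and uses copy $t\bmod D$ in round $t$. It relays its observed value and gradient, labeled by agent and round, as in Section II-B. All observations from round $t$ therefore arrive before the same copy is used again.

By induction, all agents choose the same point $x(t)$, and each copy is updated with the exact values and gradients of the group costs. It is thus enough to describe one copy. Fix $\varepsilon\in(0,1]$.

**Algorithm 1 (auxiliary optimization with rescaling).** Let $\mathcal C=\{s\hat x:s\ge0,\ x\in X\}$, which is a closed convex cone. Set

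$$\eta=\frac\varepsilon5,\qquad K=\Big(\frac d\eta\Big)^2,\qquad \sigma=\frac{r^2}{3mT^2},\qquad \beta=\frac{\sigma\eta^2}{4d}.\tag{4}$$

Start with $P=I_d$, $y=0\in\mathcal C$, $M=0\in\mathbb R^{d\times d}$, and $W=0$. In each round, do the following.

1. Choose the point $x\in X$ for which $y$ is a positive multiple of $\hat x$. If $y=0$, choose $x=0$.
2. For each group with $g_k=\nabla h_k^t(x)\ne0$, put
$$\ell_k=(-g_k,\langle g_k,x\rangle),\qquad z_k=\frac{\ell_k}{\|\ell_k\|_{P^{-1}}},\qquad w_k=\frac{\min\{h_k^t(x),2G_k\}}{2G}.\tag{5}$$
For the other groups, put $z_k=0$ and $w_k=0$.
3. Add $\sum_kw_kz_kz_k^\top$ to $M$, add $\sum_kw_k$ to $W$, and update
$$y\leftarrow\arg\min_{v\in\mathcal C}\Big\{v^\top Pv-2\Big\langle Py+\sum_kw_kz_k,\ v\Big\rangle\Big\}.\tag{6}$$
4. If $W\ge K$, the current *epoch* is complete. Set
$$\widetilde P=P+\frac\eta WM,\qquad P\leftarrow\widetilde P+\beta\operatorname{tr}(\widetilde P)I_d,\tag{7}$$
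and reset $y$, $M$, and $W$ to zero.

**Algorithm 2 (centerpoints of the work function).** Number the rounds of the copy $1,2,\dots$. After round $t$, let $\nu_k^t$ be the unit vector along $\nabla h_k^t(x(t))$, or zero if that gradient vanishes. Form

$$\psi_k^t(u)=\Big(h_k^t(x(t))-G_k\langle\nu_k^t,x(t)-u\rangle_+\Big)_+,\qquad \psi^t=\sum_k\psi_k^t.\tag{8}$$

With $\gamma=18Gd^3/\varepsilon^3$ and $u_0=0$, define $\Psi_0=0$ and

$$\Psi_t(v)=\max_{u_1,\dots,u_t\in X}\Big\{\langle v,u_t\rangle-\sum_{s=1}^t\Big(\frac{\psi^s(u_s)}\gamma+\|u_s-u_{s-1}\|\Big)\Big\}.\tag{9}$$

The function $\Psi_t$ is convex, and the endpoint of any maximizing path is a subgradient. Let $V$ be uniform on $\mathbb B$. Then $Z_t=\nabla\Psi_t(V)$ exists and lies in $X$ almost surely. The decision $x(t)$ is a centerpoint of the law of $Z_{t-1}$, selected by a fixed rule. Only the law is used, so the algorithm is deterministic.

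*Remark 1:* Problem (6) has the form of the auxiliary problem in [4], but it is posed on the cone over $X$ and its matrix is learned. Each gradient is normalized and then weighted by the cost incurred. The last term in (7) lets old information be forgotten, much as in the fixed-share method [20].

A round of Algorithm 1 requires one projection onto $\mathcal C$ in the norm $\|\cdot\|_P$ and $O(nm^2+m^3)$ further arithmetic operations. In both algorithms, a message contains $O(nDm)$ real numbers.

## IV. Main Results

We first state the two upper bounds.

*Theorem 1:* Let Assumptions 1–3 hold, and put

$$\alpha=2(1+\varepsilon)(m+1),\qquad H=\frac{1500\,d^3}{\varepsilon^3}\ln\frac{8dT}{r\varepsilon}.$$

Under Algorithm 1, every agent $i$ and every comparator $\mathbf u\in X^T$ satisfy

$$\mathcal R_i^\alpha(\mathbf u)\le2G\Big(DH+\min\Big\{DH\,S(\mathbf u),\ \sqrt{2\alpha DHT\,\Theta(\mathbf u)}\Big\}\Big).\tag{10}$$

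*Theorem 2:* Let Assumptions 1–4 hold, and put $\alpha=(1+\varepsilon)(m+1)$. Under Algorithm 2, for every $T$, every agent $i$, and every $\mathbf u\in X^T$,

$$\mathcal R_i^\alpha(\mathbf u)\le\frac{36\,d^4}{\varepsilon^3}\,GD\,\big(1+\Theta(\mathbf u)\big).\tag{11}$$

Neither algorithm needs information about the comparator. The next two results show that a factor growing with the dimension is necessary, even for the smooth strongly pseudoconvex costs of [4].

*Theorem 3:* Let $X$ satisfy Assumption 2, let $n=1$, and let $1\le\alpha<m+1$. There are $c>0$ and $m+1$ positive $C^\infty$ functions, strongly pseudoconvex on $X$ and satisfying Assumptions 3 and 4, with the following property. For every deterministic algorithm and every $T$, some sequence of these costs and some constant comparator give $\mathcal R_1^\alpha(\mathbf u)\ge cT$. This holds even if each cost is revealed in full after the decision.

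*Theorem 4:* Let $n=1$, $X=[-m^{-1/2},m^{-1/2}]^m$, and $\alpha\ge1$. Consider a randomized algorithm with only the following access to the costs: after its decision in round $t$, it may evaluate $f^1,\dots,f^t$ and their derivatives of all orders at points of its choice. Suppose that it uses at most

$$Q\le\tfrac12\exp\big(2^{-14}m/\alpha\big)$$

points in total, including its $T$ decisions. Then there are a constant comparator $\mathbf u$ and a distribution on positive $C^\infty$ strongly pseudoconvex functions satisfying Assumption 3 such that independent costs drawn from this distribution give

$$\mathbb E\,\mathcal R_1^\alpha(\mathbf u)\ge\frac{GT}{1536\,\alpha\sqrt m\,\ln(32\alpha)}.\tag{12}$$

Theorems 2 and 3 identify $m+1$ as the deterministic threshold under Assumptions 1–4. Against a fixed comparator, the $\alpha$-regret is bounded above this threshold and linear below it.

To interpret Theorem 4, fix $a,c>0$. Suppose that a randomized algorithm uses at most $(mT)^a$ points and guarantees expected $\alpha$-regret at most $Gm^aT^{1-c}$, with $\alpha=\alpha(m)\le m$. If $T$ is a sufficiently large fixed power of $m$, this guarantee is smaller than (12). The condition on $Q$ must then fail, which forces $\alpha=\Omega(m/\ln m)$.

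The upper bounds also control the ordinary dynamic regret when there is one group and the optimal values are known. Subtract these values from the costs and let $\mathbf u$ be the minimizer sequence. Then (10) gives $O(\ln T+\sqrt{T\Theta_T\ln T})$, and (11) gives $O(1+\Theta_T)$. The bound in [4] is larger, but it needs neither the optimal values nor relaying.

The proofs rest on four lemmas. The first three concern a single copy, whose rounds are numbered $1,\dots,N$ with $N\le T$.

For Algorithm 1, attach a superscript $t$ to the quantities in (5), and let $c_k^t=h_k^t(x(t))-2Gw_k^t$. Then $0\le c_k^t\le\min_Xh_k^t$. Indeed, if the gradient vanishes, then $x(t)$ minimizes $h_k^t$. Otherwise $c_k^t=(h_k^t(x(t))-2G_k)_+$, and the nonnegative function $h_k^t$ varies by at most $2G_k$ on $X$.

Define $\phi_k^t=(h_k^t-c_k^t)/(2G)$ and $\phi^t=\sum_k\phi_k^t$. These functions are nonnegative on $X$, and $\phi^t$ is $\frac12$-Lipschitz. Moreover,

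$$\phi_k^t(x(t))=w_k^t,\qquad \phi^t(x(t))=\sum_kw_k^t\le1.\tag{13}$$

Since $\alpha\ge1$ and $c_k^t\ge0$, every $u\in X$ satisfies

$$f^t(x(t))-\alpha f^t(u)\le2G\big(\phi^t(x(t))-\alpha\phi^t(u)\big).\tag{14}$$

The first lemma shows that an epoch adds little to the quadratic form at any point of small cost.

*Lemma 2:* Let $E$ be a complete epoch of Algorithm 1. Let $P$ be the matrix used during $E$, and let $M,W$ be the accumulated quantities at its end. Then, for all $u\in X$,

$$\hat u^\top M\hat u\le\|\hat u\|_P^2\Big(\sqrt W+2\sum_{t\in E}\phi^t(u)\Big).\tag{15}$$

*Proof:* See Appendix A. ■

The determinant of $P$, in contrast, grows in every epoch. Comparing the two growth rates gives a bound on every time interval.

*Lemma 3:* In the setting of Theorem 1, every set $I$ of consecutive rounds of a copy and every $u\in X$ satisfy

$$\sum_{t\in I}\big(\phi^t(x(t))-\alpha\phi^t(u)\big)\le H.\tag{16}$$

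*Proof:* See Appendix B. ■

For Algorithm 2, each cost is paid for by a decrease of the averaged function (9).

*Lemma 4:* In the setting of Theorem 2, $0\le\psi^t\le f^t$ on $X$, and

$$f^t(x(t))\le\alpha\gamma\,\mathbb E\big[\Psi_{t-1}(V)-\Psi_t(V)\big].\tag{17}$$

*Proof:* See Appendix C. ■

The last lemma hides a sparse point in a sublevel set of a convex function.

*Lemma 5:* Let $0<p<1$ and $b=2/p$. There are nonnegative, convex, $\sqrt m$-Lipschitz $C^\infty$ functions $\bar g$ and $\bar g_u$, $u\in\{0,b\}^m$, on $\mathbb R^m$ with the following properties.

1. $\bar g(x)\ge m/16$ whenever at least $m/2$ coordinates of $x$ are at most $1/2$.
2. $\bar g_u(u)\le9m/1024$.
3. Let the coordinates of $u$ be independent and equal to $b$ with probability $p$. For each fixed $x$, the functions $\bar g_u$ and $\bar g$ coincide near $x$ with probability at least $1-e^{-pm/512}$.

*Proof:* See Appendix D. ■

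*Proof of Theorem 1:* Write $\Theta=\Theta(\mathbf u)$ and $S=S(\mathbf u)$. The subsequence of $\mathbf u$ seen by one copy has path length at most $\Theta$ and at most $S$ changes. For this copy, let

$$A=\sum_{t=1}^N\big(\phi^t(x(t))-\alpha\phi^t(u_t)\big).$$

Applying Lemma 3 between consecutive changes gives $A\le H(1+S)$. This also settles the case $\Theta=0$.

If $\Theta>0$, divide the rounds into $\lceil N/l\rceil$ consecutive blocks of length at most $l$. On each block, apply Lemma 3 with the first comparator point of that block. Since $\phi^t$ is $\frac12$-Lipschitz,

$$A\le\lceil N/l\rceil H+\frac\alpha2(l-1)\Theta.$$

The choice $l=\lceil\sqrt{2NH/(\alpha\Theta)}\rceil$ yields $A\le H+\sqrt{2\alpha HN\Theta}$.

The lengths $N$ of the $D$ copies sum to $T$, so their square roots sum to at most $\sqrt{DT}$. Summing over the copies and using (14) proves (10). ■

*Proof of Theorem 2:* For one copy, insert its comparator subsequence into (9). Since $\mathbb EV=0$, $\|u_1\|\le1$, and $\psi^t\le f^t$,

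$$-\gamma\,\mathbb E\Psi_N(V)\le\sum_{t=1}^Nf^t(u_t)+\gamma\big(1+\Theta(\mathbf u)\big).$$

Summing (17) shows that this copy contributes at most $\alpha\gamma(1+\Theta(\mathbf u))$ to (2). There are $D$ copies, and $\alpha\gamma\le36Gd^4/\varepsilon^3$. ■

*Proof of Theorem 3:* Take affinely independent points $v_1,\dots,v_d\in X$. Let $\lambda_1,\dots,\lambda_d$ be their barycentric coordinates, which are affine functions summing to one. Choose $\xi\in(0,1/2)$ so small that

$$c_0=1-\xi-\alpha(1/d+\xi)>0,$$

and define

$$F_j(x)=\chi_\xi\big(d\,\lambda_j(x)+\|x\|^2/4\big).$$

By Lemma 1, these functions are pseudoconvex on $\mathbb R^m$ and strongly pseudoconvex on $X$.

The decision $x(t)$ is determined by the earlier costs. Choose $j$ with $\lambda_j(x(t))\ge1/d$, and let $f^t=F_j$. The algorithm then pays at least $(1-\xi)T$.

Some index $j_0$ is chosen at most $T/d$ times. Since $F_j(v_{j_0})\le\xi$ for $j\ne j_0$, the point $v_{j_0}$ pays at most $(1/d+\xi)T$. The $\alpha$-regret is therefore at least $c_0T$. The same argument applies after all $F_j$ are multiplied by a positive constant that enforces the gradient bound on $3\mathbb B$. ■

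*Proof of Theorem 4:* Put $p=1/(32\alpha)$ and $b=2/p$. We work on $[0,b]^m$ and rescale at the end. Let $\omega(x)=\|x\|^2/(16mb^2)$, which is at most $1/16$ on this cube. Draw $u$ as in Lemma 5, and define

$$F_0=\chi_p\Big(\frac{16}m\bar g_u+\omega\Big),\qquad F_j(x)=\chi_p\big(2x_j+\omega(x)\big),\quad1\le j\le m.$$

These functions are positive, smooth, and strongly pseudoconvex on the cube. In each round, independently, the cost is $F_0$ with probability $1/2$ and each other $F_j$ with probability $1/(2m)$.

Property 2 of Lemma 5 gives $F_0(u)\le\chi_p(13/64)\le p$. Also $F_j(u)\le p$ whenever $u_j=0$. Hence the expected cost of $u$ is at most $3p/2$ per round.

Now consider a reference run with the same random indices and the same internal randomness, but with $\bar g$ in place of $\bar g_u$. This run is independent of $u$. At any point $x$, either property 1 applies or more than $m/2$ coordinates exceed $1/2$. In both cases, the expected reference cost at $x$ is at least $(1-p)/4$. Each decision is independent of the current index, so the reference run has expected total cost at least $(1-p)T/4$.

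Condition on the entire reference run. By property 3, $\bar g_u$ and $\bar g$ coincide near all its points with probability at least $1-Qe^{-pm/512}\ge1/2$. On this event, induction over the evaluations shows that the actual run has the same answers, decisions, and costs. Costs are nonnegative, so the expected $\alpha$-regret against $u$ is at least

$$\Big(\frac{1-p}8-\frac{3\alpha p}2\Big)T\ge\Big(\frac{31}{256}-\frac{12}{256}\Big)T\ge\frac T{16}.$$

Some fixed value of $u$ attains this bound.

It remains to normalize. Since $Q\ge1$, the hypothesis forces $m\ge64$. The argument of $\chi_p$ in each $F_j$ then has gradient norm at most $3$ on the cube, so $\|\nabla F_j\|\le3\ln(32\alpha)$. Mapping the cube onto $X$ multiplies gradients by $b\sqrt m/2=32\alpha\sqrt m$. Scaling the costs by $G/(96\alpha\sqrt m\ln(32\alpha))$ therefore gives Assumption 3 and (12). ■

*Remark 2:* The factor two between Theorems 1 and 2 comes from the scalar inequality (19) below, which is tight at $s=-1$. We do not know whether an efficient algorithm can approach $m+1$. Theorem 4 does not conflict with [7] or [8], since those methods use global information about the costs.

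## V. An Example

We illustrate the bounds analytically with robust tracking. A target follows a path $\mathbf u\in X^T$. Sensor $i$ has a vector $a_i(t)\in\mathbb B$ and receives the measurement $b_i(t)=\langle a_i(t),u_t\rangle$. An adversary replaces $C$ of the $nT$ measurements by arbitrary numbers. For a resolution $s>0$, the sensors use the saturating fractional cost

$$f_i^t(x)=\frac{(\langle a_i(t),x\rangle-b_i(t))^2}{s^2+(\langle a_i(t),x\rangle-b_i(t))^2}.$$

By Lemma 1, each local cost is pseudoconvex on $\mathbb R^m$, and its gradient norm is at most $1/s$. Thus Assumptions 3 and 4 hold with groups of size one and $G=n/s$.

The global cost need not be quasiconvex. For instance, take $m=1$, $n=2$, $a_1=a_2=1$, $b_1=-b_2=1/2$, and $s<1/2$. The global cost is below one at $\pm1/2$ and above one at zero.

The target pays at most $C$ in total. With $\varepsilon=1$, Algorithm 1 therefore guarantees

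$$\sum_tf^t(x_i(t))\le4(m+1)C+\frac{2n}sDH\big(1+S(\mathbf u)\big),$$

and Algorithm 2 guarantees

$$\sum_tf^t(x_i(t))\le2(m+1)C+\frac{36n}s\,d^4D\big(1+\Theta(\mathbf u)\big).$$

Neither algorithm knows $C$. The charge for a corrupted measurement does not depend on the resolution, the horizon, or the distance by which it displaces the minimizer.

## VI. Conclusion

For Lipschitz sums of nonnegative pseudoconvex costs, agents that relay values and gradients can compete with every comparator sequence up to a factor linear in the dimension. One projection per round suffices for any factor above $2(m+1)$. When the assumptions hold on a larger ball, the exact deterministic threshold is $m+1$. With polynomially many local evaluations and polynomial regret bounds, randomization can improve the factor by at most $O(\ln m)$.

It remains open whether the factor two in Theorem 1 and the logarithmic gap for randomized algorithms can be removed. Another question is whether the same guarantees are possible with messages whose length does not depend on the network size.

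## Appendix

### A. Proof of Lemma 2

Let $y_t$ be the state at the start of round $t\in E$, and let $y_t^+$ be the result of (6). Put $q_t=\sum_kw_k^tz_k^t$. Then $y_t^+$ is the projection of $y_t+P^{-1}q_t$ onto $\mathcal C$ in the norm $\|\cdot\|_P$. Hence, for $v\in\mathcal C$,

$$\|y_t^+-v\|_P^2\le\|y_t-v\|_P^2+2\langle q_t,y_t-v\rangle+\|q_t\|_{P^{-1}}^2.$$

Each $z_k^t$ is orthogonal to $\hat x(t)$, so $\langle q_t,y_t\rangle=0$. By (13), $\|q_t\|_{P^{-1}}^2\le(\sum_kw_k^t)^2\le\sum_kw_k^t$. The epoch starts at $y=0$, so summation gives

$$2\sum_{t\in E}\langle q_t,v\rangle\le\|v\|_P^2+W.$$

Take $v=\sqrt W\,\hat u/\|\hat u\|_P$ and write $s_k^t=\langle z_k^t,\hat u\rangle/\|\hat u\|_P$. We obtain

$$\sum_{t\in E}\sum_kw_k^ts_k^t\le\sqrt W.\tag{18}$$

The Cauchy–Schwarz inequality gives $|s_k^t|\le1$. Moreover,

$$s^2\le s\quad(0\le s\le1),\qquad s^2\le s+2\quad(-1\le s<0).\tag{19}$$

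If $s_k^t<0$, then $\langle\nabla h_k^t(x(t)),u-x(t)\rangle>0$. Pseudoconvexity and (13) then give $\phi_k^t(u)\ge w_k^t$. Since $\phi_k^t\ge0$, in all cases

$$w_k^t(s_k^t)^2\le w_k^ts_k^t+2\phi_k^t(u).$$

The left sides sum to $\hat u^\top M\hat u/\|\hat u\|_P^2$. Together with (18), this proves (15). ■

### B. Proof of Lemma 3

Let $\zeta$ be uniform on the $2m$ signed coordinate vectors, and put

$$U=(1-1/T)u+(r/T)\zeta,\qquad \Sigma=\mathbb E\,\hat U\hat U^\top.$$

Then $U\in X$, $\operatorname{tr}\Sigma\le2$, and $\phi^t(U)\le\phi^t(u)+1/T$.

For $(a,a_0)\in\mathbb R^m\times\mathbb R$, let $e=(1-1/T)\langle a,u\rangle+a_0$. We have

$$\mathbb E(\langle a,U\rangle+a_0)^2=e^2+\frac{r^2\|a\|^2}{mT^2},\qquad \|a\|^2+a_0^2\le3(\|a\|^2+e^2).$$

Thus $\Sigma\succeq\sigma I_d$. Consider the potential

$$\Phi(P)=\ln\operatorname{tr}(P\Sigma)-\frac1d\ln\det P.$$

By (7), every matrix $P$ produced by the algorithm has $\lambda_{\max}(P)/\lambda_{\min}(P)\le2/\beta$. Also $\sigma\lambda_{\max}(P)\le\operatorname{tr}(P\Sigma)\le2\lambda_{\max}(P)$. It follows that $\ln\sigma\le\Phi(P)\le\ln(4/\beta)$. The length of this range is

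$$\Lambda=\ln\frac4{\beta\sigma}=\ln\frac{3600\,d\,m^2T^4}{r^4\varepsilon^2},\qquad 1\le\Lambda\le4\ln\frac{8dT}{r\varepsilon}.\tag{20}$$

Consider a complete epoch $E$, and let $P^+$ be the matrix that it produces. Put $L_E=\sum_{t\in E}(\phi^t(u)+1/T)$. Applying Lemma 2 at $U$, taking expectations, and using $W\ge K$ gives

$$\operatorname{tr}(\widetilde P\Sigma)\le\Big(1+\frac\eta{\sqrt K}+\frac{2\eta L_E}K\Big)\operatorname{tr}(P\Sigma).$$

Since $\operatorname{tr}\widetilde P\le\operatorname{tr}(\widetilde P\Sigma)/\sigma$, we also have

$$\operatorname{tr}(P^+\Sigma)\le(1+2\beta/\sigma)\operatorname{tr}(\widetilde P\Sigma).$$

The positive semidefinite matrix $P^{-1/2}MP^{-1/2}$ has trace $W$. Therefore

$$\det P^+\ge\det\widetilde P\ge(1+\eta)\det P.$$

Combine these three estimates, using (4) and $\ln(1+\eta)\ge\eta-\eta^2/2$. The result is

$$\Phi(P^+)-\Phi(P)\le\frac{2\eta}KL_E-\frac\eta d(1-2\eta).\tag{21}$$

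Suppose that $I$ contains $J$ complete epochs. They are consecutive, so (21) telescopes. Since $|I|\le T$,

$$(1-2\eta)JK\le2d\Big(\sum_{t\in I}\phi^t(u)+1\Big)+\Big(\frac d\eta\Big)^3\Lambda.$$

At most two other epochs meet $I$. By (13), every epoch has total weight at most $K+1\le(1+\eta)K$. Finally, $(1+\eta)/(1-2\eta)\le1+\varepsilon\le2$. Hence

$$\sum_{t\in I}\phi^t(x(t))\le(J+2)(1+\eta)K\le\alpha\sum_{t\in I}\phi^t(u)+\alpha+3K+2\Big(\frac d\eta\Big)^3\Lambda.$$

Because $d/\eta\ge10$ and $\alpha\le4d$, we have $\alpha+3K\le(d/\eta)^3$. The additive term is thus at most $3(d/\eta)^3\Lambda$, which is at most $H$ by (20). ■

### C. Proof of Lemma 4

Write $x=x(t)$. Fix a group $k$ and put $\nu=\nu_k^t$. For $u\in X$, let $a=\langle\nu,x-u\rangle_+\le2$. The point $u'=u+a\nu$ lies in $3\mathbb B$ and satisfies $\langle\nabla h_k^t(x),u'-x\rangle\ge0$. Assumption 4 gives

$$h_k^t(u)\ge h_k^t(u')-G_ka\ge h_k^t(x)-G_ka.$$

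This is the classical estimate behind normalized gradient methods [21, Sec. 3.2]. Since $h_k^t(u)\ge0$, it proves $0\le\psi^t\le f^t$ on $X$.

Let $e=\Psi_{t-1}-\Psi_t$ and $\Delta=\mathbb E\,e(V)$. For $v\in\mathbb B$, take a maximizing path in (9) and remove its last point $u_t$. Since $\langle v,u_{t-1}\rangle\ge\langle v,u_t\rangle-\|u_t-u_{t-1}\|$, we get $e(v)\ge\psi^t(u_t)/\gamma$. Consequently,

$$e\ge0\ \text{ on }\mathbb B,\qquad \mathbb E\,\psi^t(Z_t)\le\gamma\Delta.\tag{22}$$

Put $\tau=\varepsilon/(3d^2)$. We claim that

$$\Pr\big[\langle\nu,x-Z_t\rangle\le\Delta/\tau^2\big]\ge\frac1d-d\tau.\tag{23}$$

This is immediate if $\nu=0$. Otherwise, let

$$A=\{v\in(1-\tau)\mathbb B:\ \langle\nu,\nabla\Psi_{t-1}(v)\rangle\ge\langle\nu,x\rangle\}.$$

Since $x$ is a centerpoint, $A$ occupies at least a fraction $1/d-m\tau$ of the volume of $\mathbb B$. The same is true of its translate $A+\tau\nu\subset\mathbb B$. For almost every $v\in A$, convexity and $e(v)\ge0$ give, with $v'=v+\tau\nu$,

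$$\begin{aligned}
\langle\nu,\nabla\Psi_t(v')\rangle&\ge\frac{\Psi_t(v')-\Psi_t(v)}\tau\\
&\ge\frac{\Psi_{t-1}(v')-\Psi_{t-1}(v)}\tau-\frac{e(v')}\tau\\
&\ge\langle\nu,x\rangle-\frac{e(v')}\tau.
\end{aligned}$$

By Markov's inequality, $\Pr[e(V)>\Delta/\tau]\le\tau$, and this also holds when $\Delta=0$. Removing this event from $\{V\in A+\tau\nu\}$ proves (23).

From (8), (23), and $\psi_k^t\ge0$, we obtain

$$\mathbb E\,\psi_k^t(Z_t)\ge\frac{1-\varepsilon/3}d\Big(h_k^t(x)-\frac{G_k\Delta}{\tau^2}\Big).$$

Summing over the groups and using (22) yields

$$f^t(x)\le\Big(\frac{d\gamma}{1-\varepsilon/3}+\frac G{\tau^2}\Big)\Delta.$$

Now $1/(1-\varepsilon/3)\le1+\varepsilon/2$ and $G/\tau^2=\varepsilon d\gamma/2$. This proves (17). ■

### D. Proof of Lemma 5

Put $c=m/256$, and define

$$g(x)=\max_{y\in[0,1]^m}\Big\{\langle y,\mathbf 1-x\rangle-\tfrac12\|y\|^2\Big\}.$$

Define $g_u$ by the same formula with the additional constraint $\langle y,\mathbf 1-u\rangle\le2c$. Both functions are convex and $\sqrt m$-Lipschitz. They are nonnegative because $y=0$ is feasible, and $g_u(u)\le2c$. The maximizer $y(x)$ for $g$ is the projection of $\mathbf 1-x$ onto $[0,1]^m$, so it is $1$-Lipschitz in $x$.

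Let $\rho=c/(2b\sqrt m)$. Obtain $\bar g$ and $\bar g_u$ by convolving $g$ and $g_u$ with the same smooth symmetric probability density supported in $\rho\mathbb B$. This preserves convexity, nonnegativity, and the Lipschitz bound. Jensen's inequality gives $\bar g\ge g$.

For property 1, take $y_j=1/2$ where $x_j\le1/2$, and $y_j=0$ elsewhere. Each coordinate of the first kind contributes at least $1/8$, so $g(x)\ge m/16$.

For property 2, use $b\ge2$ to get

$$\bar g_u(u)\le2c+\sqrt m\,\rho\le\frac{9c}4=\frac{9m}{1024}.$$

For property 3, fix $x$ and write $y=y(x)$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,

$$\mathbb E\,e^{(p/2)y_j(1-u_j)}=e^{py_j/2}\big(1-p(1-e^{-y_j})\big)\le1.$$

Independence and Markov's inequality give

$$\Pr\big[\langle y,\mathbf 1-u\rangle\ge c\big]\le e^{-pc/2}=e^{-pm/512}.$$

Outside this event, every $x'$ with $\|x'-x\|\le2\rho$ satisfies

$$\langle y(x'),\mathbf 1-u\rangle\le c+2\rho b\sqrt m=2c.$$

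The maximizer $y(x')$ is then feasible for $g_u$, so $g_u(x')=g(x')$. Hence $\bar g_u=\bar g$ on the ball of radius $\rho$ around $x$. ■
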